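# Beyond the Sub-Gaussian Rate: Optimal Mean Estimation in Very High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Valiant showed that the mean of a distribution with unknown covariance $\Sigma$ can be estimated with squared error $(1+o(1))\mathrm{Tr}(\Sigma)/n$ and failure probability $\delta$, provided that the effective dimension is $\omega(\log^2\frac1\delta)$ and $n=\omega(\log^3\frac1\delta)$. We improve both the error and the hypotheses. The trace is the arithmetic mean of $\|X-\mu\|^2$, and we replace it by a regularized *harmonic* mean. This is strictly smaller unless $\|X-\mu\|$ is constant, and it can be smaller by any factor. Our estimator assumes no symmetry and no knowledge of the distribution. It needs only effective dimension and sample size $\omega(\log\frac1\delta)$, and neither condition can be weakened. Under mild conditions, the new error is minimax optimal to within a $1+o(1)$ factor separately for each law of $\|X-\mu\|$. The main tool is a tail bound on the distance from the mean to the affine hull of independent samples.

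## 1 Introduction

Work on heavy-tailed mean estimation usually aims to match, for every distribution with finite covariance, what the sample mean achieves on a Gaussian. Lee and Valiant [12] reached this goal with the correct leading constant in very high dimensions. Their squared error is $(1+o(1))\mathrm{Tr}(\Sigma)/n$, and Gaussians show that no better bound in terms of $\Sigma$ alone is possible.

A high-dimensional Gaussian is special, because its samples all lie at nearly the same distance from the mean. When these distances vary, the nearer samples are more informative, and one would like to weight them more heavily. For a general distribution this creates two difficulties. Reweighting introduces a bias, whose size depends on the unknown largest eigenvalue of $\Sigma$. A weighted mean also need not concentrate well enough to give high confidence.

We overcome both difficulties by the same device. Weighted means serve only to locate a low-dimensional affine subspace that passes close to the true mean. A small number of fresh samples then finds the best point of that subspace.

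### 1.1 The Model and Main Result

We observe i.i.d. samples $x_1,\dots,x_n$ from a distribution $D$ on $\mathbb R^d$ with unknown mean $\mu$ and unknown covariance $\Sigma\ne0$. For $X\sim D$, write
$$T=\mathrm{Tr}(\Sigma),\qquad \sigma^2=\lambda_{\max}(\Sigma),\qquad d_{\rm eff}=T/\sigma^2,\qquad \rho=\|X-\mu\|.$$
For $v>0$, define the *harmonic rate*
$$H_n(v)=\left(\mathbb E\,\frac1{v+\rho^2/n}\right)^{-1}-v .$$
By Jensen's inequality, $H_n(v)\le T/n$, with equality only if $\rho$ is almost surely constant.

▶ **Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,\frac12]$ and $\gamma\in(0,0.01]$, put $K=C_0\gamma^{-5}\log\frac{10}\delta$, and suppose $n\ge K$. Let $v=\max\{\sigma^2,KT/n^2\}$. Given only $\delta$, $\gamma$ and the samples, Estimator 1 returns $\hat\mu$ such that, with probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|^2\le(1+20\gamma)\max\left\{H_n(v),\ \frac{K}{\min(n,d_{\rm eff})}\cdot\frac Tn\right\}.$$

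Theorem 1 of [12] gives $(1+O(\gamma))T/n$ when $d_{\rm eff}\gtrsim\gamma^{-7}\log^2\frac1\delta$ and $n\gtrsim\gamma^{-6.5}\log^3\frac1\delta$. The bound above is at least as good once $n,d_{\rm eff}\gtrsim\gamma^{-5}\log\frac1\delta$. It can be much better.

- Suppose $d_{\rm eff}\gg n\gg K$. Then $v=o(T/n)$, and $nH_n(v)$ is a lightly regularized harmonic mean of $\rho^2$. For the standard multivariate Student distribution with three degrees of freedom, $H_n(v)=(\frac13+o(1))T/n$, so a third of the samples suffice. The same holds for every distribution with that law of $\rho$ and $d_{\rm eff}\gg n$, however skewed.
- In every regime, $H_n(v)=\mathbb E[w\rho^2]/(n\,\mathbb Ew)$, where $w=(1+\rho^2/(nv))^{-1}$. Variance carried by rare points with $\rho^2\gg nv$ is therefore heavily discounted.

The harmonic rate cannot be improved. For a law $\pi$ on $(0,\infty)$ with finite second moment $T$, let $\mathcal P_d(\pi,v)$ be the set of distributions on $\mathbb R^d$ with $\rho\sim\pi$ and $\sigma^2\le v$. All of them have the same value $H=H_n(v)$.

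▶ **Theorem 2.** *Let $\gamma\in(0,0.01]$. Suppose that $\gamma^{-2}\le nH/v\le\gamma^2n^2$ and that $\rho^2\ge H/\gamma^2$ almost surely under $\pi$. If $d$ is large enough, then for every estimator there is $D\in\mathcal P_d(\pi,v)$ under which $\|\hat\mu-\mu\|^2>(1-5\gamma)H$ with probability greater than $\frac13$.*

The condition on $\rho$ says that no single sample is nearly as accurate as the final estimate. Since $H\le T/n$, it holds whenever $\rho^2\ge T/(\gamma^2n)$. Some such condition is needed, because an atom at $\mu$ can reveal the mean exactly.

▶ **Corollary 3.** *Let $\delta\le\frac13$, with $\gamma$ and $K$ as in Theorem 1. Suppose that $v\ge KT/n^2$, that $H\ge\max\{Kv/n,KT/n^2\}$, and that $\rho^2\ge H/\gamma^2$ almost surely. For large $d$, the minimax squared error over $\mathcal P_d(\pi,v)$ at confidence $1-\delta$ lies between $(1-5\gamma)H$ and $(1+20\gamma)H$. Estimator 1 attains the upper bound without knowing $\pi$ or $v$.*

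Neither $d_{\rm eff}\gg\log\frac1\delta$ nor $n\gg\log\frac1\delta$ can be weakened, even for the original target $(1+o(1))T/n$. For the first, the sample mean is minimax on $\mathcal N(\mu,I_d)$ [12, Corollary 6], and the upper $\delta$-quantile of $\chi^2_d$ exceeds $d$ by a constant factor when $\delta\to0$ and $d=O(\log\frac1\delta)$. For the second, we find the exact cost of having fewer samples. If $\delta=e^{-\alpha n}$ and $d_{\rm eff}\gg n$, the best worst-case squared error is $(e^\alpha+o(1))T/n$ (Propositions 7 and 9).

We do not determine the sharp constant when $d_{\rm eff}=O(\log\frac1\delta)$.

### 1.2 Our Approach: a Tail Bound for the Affine Hull

Let $F$ be an affine subspace of dimension $k$. A known estimator applied to $\gamma n$ fresh samples finds the projection of $\mu$ onto $F$ with squared error $O(\sigma^2(k+\log\frac1\delta)/(\gamma n))$. In very high dimensions this is negligible. So it suffices to find a subspace that passes near $\mu$, without identifying which of its points is good.

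We take $F$ to be the affine hull of $k$ weighted block means. In the next theorem, $W_l$ represents the total weight of a block and $S_l$ its centered weighted sum.

▶ **Theorem 4.** *Let $\tau,\eta>0$, and let $(W_1,S_1),\dots,(W_k,S_k)$ be independent random pairs in $\mathbb R\times\mathbb R^d$ with*
$$\mathbb EW_l=1,\quad \mathbb ES_l=0,\quad \mathbb E\|S_l\|^2\le k\tau,\quad \mathrm{Var}(W_l)\le\eta,\quad \lambda_{\max}(\mathrm{Cov}\,S_l)\le\eta\tau .$$
*Let $s\ge1$. Except with probability at most $(1/s+2e\sqrt\eta)^k$, there are real numbers $c_l$ such that $\sum_lc_lW_l=1$ and $\|\sum_lc_lS_l\|^2\le s\tau$.*

For the plain average of the $S_l$, Markov's inequality gives failure probability $1/s$. Freedom to choose the coefficients essentially raises this to the power $k$.

## 2 Related Work

In one dimension, Catoni [3] obtained the sharp sub-Gaussian constant for known variance, and Lee and Valiant [11] obtained it for unknown variance. In $\mathbb R^d$, Lugosi and Mendelson [13] attained the Gaussian rate up to a constant factor. Hopkins [9] did so in polynomial time, and we use his estimator as a subroutine.

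The closest work to ours is [12]. Gupta, Hopkins and Price [8] study the leading constant in the opposite regime $d\ll\log\frac1\delta$. They record [12] as giving constant one for $d\gg\log^2\frac1\delta$, and a factor $\sqrt{2d/(d+1)}$ in general when a covariance bound is known. Rubtsov [15] proves explicit finite-sample constants and reports the sharp constant for $d=o(\log\frac1\delta)$. All these results take the Gaussian error as their target.

Several of our ingredients have precedents.

- Down-weighting samples far from a preliminary estimate appears in [2, 11, 12]. We set the scale of the weights through the total weight removed, an idea from [11] that is also used in [15].
- Harmonic means arise from inverse-variance weighting of Gaussians with a common mean and unequal variances [4, 5]. Inverse-norm weights are used in high-dimensional location tests for elliptical data [6]. In those models symmetry makes the weights unbiased. We have to pay for the bias, which is the role of $v$.
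- Fitting a combination of preliminary estimates on held-out data is linear aggregation, in the sense of Nemirovski [14].
- Approximating a center by the mean or span of a small sample is a standard tool in clustering [1, 10]. The analysis in [1] also enlarges the span one point at a time.

## 3 The Estimator

We use two known estimators.

▶ **Fact 1.** *There is an absolute constant $C_1\ge1$ such that the following holds for $\delta'\le e^{-2}$ and $m\ge C_1\log\frac1{\delta'}$ samples. Each estimator below needs no knowledge of the covariance and fails with probability at most $\delta'$.*

1. *The coordinate-wise median of means has squared error at most $C_1T\log\frac1{\delta'}/m$, and runs in linear time [12, Proposition 4].*
2. *Hopkins's estimator has squared error at most $C_1(T+\sigma^2\log\frac1{\delta'})/m$, and runs in time $O(md)+(d\log\frac1{\delta'})^{O(1)}$ [9, Theorem 1.2].*

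Given a center $\kappa$, define the weights
$$w_\lambda(x)=\frac{\lambda}{\lambda+\|x-\kappa\|^2}\quad(\lambda>0),\qquad w_0(x)=\mathbf 1[x=\kappa].$$
For each $x$, these are continuous and nondecreasing in $\lambda\ge0$, and tend to $1$ as $\lambda\to\infty$. The ideal scale is $\lambda=nv$. Since $v$ is unknown, the estimator tries a sequence of scales.

---

**Estimator 1** (Reweight, span and project).

*Inputs:* samples $x_1,\dots,x_n$ and parameters $\delta,\gamma$.

Set $L=\log\frac{10}\delta$, $k=\lceil2L/\gamma\rceil$ and $I=2+\lceil\frac2\gamma\log\frac nK\rceil$. For $0\le i\le I$, set $\phi_i=e^{\gamma i}K/n$ and $a_i=\gamma e^{-\gamma i/4}$.

1. Split the samples into sets $P_1,P_2$ of size $\lceil\gamma n\rceil$, sets $V_0,\dots,V_I$ of sizes $n_i=\lfloor\gamma a_in\rfloor$, and blocks $G_1,\dots,G_k$ of the largest possible common size $b$.
2. Let $\kappa$ be the coordinate-wise median of means of $P_1$, with failure probability $\delta/10$. Put $\mu_{I+1}=\kappa$.
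3. For $i=I,I-1,\dots,0$:
   - Let $\lambda_i$ be the least $\lambda\ge0$ for which the average of $w_\lambda$ over $P_2$ is at least $1/(1+\phi_i)$.
   - Let $F_i$ be the affine hull of $\mu_{i+1}$ and the $w_{\lambda_i}$-weighted means of the blocks, omitting blocks of total weight zero.
   - Project $V_i$ orthogonally onto $F_i$. Run Hopkins's estimator within $F_i$ with failure probability $\delta_i=a_i\delta/10$, and call its output $\mu_i$.
4. Return $\hat\mu=\mu_0$.

---

Hopkins's estimator is only run in dimension at most $k$. Apart from solving $I+1$ monotone scalar equations, the running time is therefore $nd\cdot\mathrm{poly}(\frac1\gamma,\log n,\log\frac1\delta)$. The estimator of [12] is faster, running in linear time.

The analysis starts by writing the harmonic rate as a trade-off between variance and bias.

▶ **Lemma 5.** *Let $r\ge0$ be a random variable with finite second moment, and let $v>0$. For a random variable $u$ with $\mathbb Eu=1$, put*
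$$J_r(u)=\mathbb E[u^2r^2]/n+v\,\mathrm{Var}(u).$$
*The minimum of $J_r$ is $h=(\mathbb E\frac1{v+r^2/n})^{-1}-v$, attained at $u=\frac{h+v}{v+r^2/n}$. In particular, $H_n(v)=\min J_\rho$ is nondecreasing in $v$.*

**Proof.** We have $J_r(u)+v=\mathbb E[u^2(v+r^2/n)]$. By Cauchy–Schwarz, the product of this quantity with $\mathbb E\frac1{v+r^2/n}$ is at least $(\mathbb Eu)^2=1$. Equality holds for the stated $u$. ◀

We also need the following guarantee for the choice of scale, which is proved in Section 6.

▶ **Proposition 6.** *Fix $\kappa$, $v>0$ and $\gamma\in(0,0.01]$. Let $r=\|X-\kappa\|$, and let $\phi>0$ satisfy $v\phi\ge e^\gamma\min J_r$. Let $\lambda\ge0$ be least such that the average of $w_\lambda$ over $m$ fresh samples is at least $1/(1+\phi)$. Except with probability $2\exp(-\gamma^2m\min(\phi,1/\phi)/9)$, the normalized weight $u=w_\lambda(X)/\mathbb E_Xw_\lambda(X)$ is well defined and satisfies*
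$$0\le u\le1+e^\gamma\phi,\qquad J_r(u)\le e^\gamma v\phi .$$

**Proof of Theorem 1.** Write
$$M=\max\{H_n(v),\,K\sigma^2/n,\,KT/n^2\},\qquad\psi=M/v.$$
We must show that $\|\hat\mu-\mu\|^2\le(1+20\gamma)M$. We show that (A) recentering at $\kappa$ barely changes the harmonic rate, (B) some stage $j$ uses nearly optimal weights, (C) the subspace $F_j$ passes close to $\mu$, and (D) the projection steps lose little.

We first record some bounds on the parameters. Throughout, $C_0$ is sufficiently large in terms of $C_1$, and we use $k/K\le3\gamma^4/C_0$. Since $n\ge K$, we have $Kv/n\le M$. Also $H_n(v)\le T/n\le nv/K$, and the other two terms of $M$ are at most $v$. Thus
$$K/n\le\psi\le n/K.\tag{1}$$
Since $\sum_ia_i\le5$ and $k+2\le\gamma n$, the blocks contain $N=kb\ge(1-8\gamma)n$ samples in total.

**(A) Recentering.** Let $\Delta=\|\kappa-\mu\|$. By Fact 1, except with probability $\delta/10$,
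$$\frac{\Delta^2}n\le\frac{C_1LT}{\gamma n^2}\le\frac{C_1L}{\gamma K}\min(M,v)\le\gamma^4\min(M,v).\tag{2}$$
Fix such a $\kappa$, and let $r=\|X-\kappa\|\le\rho+\Delta$. The minimizer $u_*$ of $J_\rho$ has $\mathbb Eu_*^2=1+\mathrm{Var}(u_*)\le1+\psi$. Minkowski's inequality gives
$$\sqrt{J_r(u_*)}\le\sqrt{H_n(v)}+\Delta\sqrt{(1+\psi)/n}\le(1+\sqrt2\gamma^2)\sqrt M .$$
Hence $\min J_r\le e^\gamma M$.

**(B) A good stage.** Let $j$ be the least index with $\phi_j\ge e^{2\gamma}\psi$. This index is deterministic. By (1), it satisfies $1\le j\le I$ and $\phi_j\le e^{3\gamma}\psi$. Apply Proposition 6 to $P_2$ with $\phi=\phi_j$. By (1), its failure probability is at most $2e^{-\gamma^3K/10}\le\delta/5$. Fix an outcome on which it succeeds. The normalized weight $u$ at stage $j$ is now a fixed function, and
$$0\le u\le U:=1+2\psi,\qquad J_r(u)\le e^{4\gamma}M,\qquad U/n\le3/K.\tag{3}$$

**(C) Distance to $F_j$.** Let $\nu=\mathbb E[uX]$ be the weighted mean, and let $\beta=\nu-\mu=\mathbb E[(u-1)(X-\mu)]$ be its bias. Cauchy–Schwarz in the direction of $\beta$ gives
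$$\|\beta\|^2\le v\,\mathrm{Var}(u)\le2M .$$
Put $Q=\mathbb E[u^2\|X-\nu\|^2]/n$. We have $\mathbb Eu^2\le U$. By (2) and (3),
$$\|\nu-\kappa\|^2\,U/n\le2(\Delta^2+\|\beta\|^2)\,U/n\le6\gamma^4M+12M/K\le\gamma^2M.$$
A second use of Minkowski's inequality yields
$$Q+\|\beta\|^2\le\big(\sqrt{J_r(u)}+\gamma\sqrt M\big)^2\le e^{6\gamma}M.\tag{4}$$

The variance in any one direction is much smaller. By (1), $U^2v/n\le(2+8\psi^2)v/n\le10M/K$. So for every unit vector $y$,
$$\frac1n\mathbb E[u^2\langle X-\nu,y\rangle^2]\le\frac{2U^2v+2U\|\beta\|^2}n\le\frac{32M}K.\tag{5}$$

To keep the sharp constant, bias and fluctuation must add in squares. We arrange this by stretching the direction of the bias. Write $\beta=\|\beta\|y_0$ with $y_0$ a unit vector, and let $A$ be the positive definite matrix with $\|Ay\|^2=\|y\|^2+\gamma^{-1}\langle y,y_0\rangle^2$. Then $\|A\|^2\le2/\gamma$, and for every $y$,
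$$\|\beta+y\|^2\le(1+\gamma)\|\beta\|^2+\|Ay\|^2.\tag{6}$$

We apply Theorem 4 with
$$W_l=\frac1b\sum_{x\in G_l}u(x),\quad S_l=\frac1b\sum_{x\in G_l}u(x)A(x-\nu),\quad\tau=\frac nNQ+\gamma M,\quad\eta=\frac{128k}{\gamma^2K}.$$
Clearly $\mathbb EW_l=1$ and $\mathbb ES_l=0$. Since $1/b=k/N\le2k/n$, (3) and (5) give the other hypotheses:
$$\mathbb E\|S_l\|^2\le k\Big(\frac nNQ+\frac{64M}{\gamma K}\Big)\le k\tau,\qquad\mathrm{Var}(W_l)\le\frac{6k}K\le\eta,$$
$$\lambda_{\max}(\mathrm{Cov}\,S_l)\le\frac{128kM}{\gamma K}\le\eta\tau .$$
Moreover $\eta\le384\gamma^2/C_0$, so $2e\sqrt\eta\le\gamma/2$. With $s=1/(1-\gamma)$, Theorem 4 supplies coefficients $c_l$ except with probability $(1-\gamma/2)^k\le\delta/10$.

Let $z$ be the affine combination of the weighted block means with coefficients $c_lW_l$. A block with $W_l=0$ also has $S_l=0$. Hence $z\in F_j$ and $A(z-\nu)=\sum_lc_lS_l$. By (6), (4) and $\gamma\le0.01$,
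$$\mathrm{dist}(\mu,F_j)^2\le(1+\gamma)\|\beta\|^2+\frac\tau{1-\gamma}\le\frac{e^{6\gamma}+\gamma}{(1-\gamma)(1-8\gamma)}M\le(1+19\gamma)M.\tag{7}$$

**(D) The projection steps.** The subspace $F_i$ has dimension at most $k$ and is independent of $V_i$. Given $F_i$, the mean of the projected samples is the projection of $\mu$. Their covariance has norm at most $v$ and trace at most $kv$.

We have $\log\frac1{\delta_i}=L+\log\frac1\gamma+\frac{\gamma i}4\le ke^{\gamma i/4}$. Since $e^{\gamma I/2}\le2n/K$, we also have
$$\frac{\gamma a_in}{ke^{\gamma i/4}}\ge\frac{\gamma^2K}{2k}\ge2C_1 .$$
Thus $n_i\ge\gamma a_in/2\ge C_1\log\frac1{\delta_i}$, and Fact 1 applies. By Pythagoras, except with probability $\sum_i\delta_i\le\delta/2$, every stage satisfies
$$\|\mu_i-\mu\|^2\le\mathrm{dist}(\mu,F_i)^2+\frac{4C_1vk}{\gamma^2n}e^{\gamma i/2}.$$
Use (7) at stage $j$, and use $\mu_{i+1}\in F_i$ at the stages $i<j$. Since
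$$\sum_{i\le j}e^{\gamma i/2}\le\frac3\gamma e^{\gamma j}=\frac{3n\phi_j}{\gamma K}\le\frac{6nM}{\gamma Kv},$$
we obtain
$$\|\mu_0-\mu\|^2\le(1+19\gamma)M+\frac{24C_1k}{\gamma^3K}M\le(1+20\gamma)M .$$
The four failure probabilities sum to at most $0.9\delta$. ◀

## 4 Tail Bound for the Affine Hull

Theorem 4, which we prove in Section 7, has a simple unweighted form. Split $n$ samples into $k$ equal blocks, and let $F$ be the affine hull of the block means. Taking $W_l=1$, $\tau=T/n$ and $\eta=k/d_{\rm eff}$ gives, for $s\ge1$,
$$\mathbb P\left(\mathrm{dist}(\mu,F)^2>s\,\frac Tn\right)\le\left(\frac1s+2e\sqrt{\frac k{d_{\rm eff}}}\right)^k.\tag{8}$$
Unlike the vector Bernstein inequality of [12], this needs no bound on the samples. It also remains useful when $\log\frac1\delta$ is proportional to $n$.

▶ **Proposition 7.** *Fix $\alpha>0$ and $\gamma\in(0,0.01]$, and let $\delta=e^{-\alpha n}$. There is an estimator, not depending on $D$, whose squared error is at most*
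$$\left(\frac{e^{\alpha/(1-\gamma)}}{1-\gamma}+o(1)\right)\frac Tn$$
*with probability at least $1-\delta$. The $o(1)$ term vanishes as $n\to\infty$ and $d_{\rm eff}/n\to\infty$.*

**Proof.** Hold out $m=\lceil\gamma n\rceil$ samples, and let $F$ be the affine hull of the other $k=n-m$. Apply (8) to these $k$ samples, with blocks of size one and $1/s=(\delta/2)^{1/k}-2e\sqrt{k/d_{\rm eff}}$. Then $s\to e^{\alpha/(1-\gamma)}$, and $\mathrm{dist}(\mu,F)^2\le sT/k$ except with probability $\delta/2$.

Take a $\frac12$-net of the unit vectors parallel to $F$, of size at most $5^n$. Along each net direction, compute a median of the held-out samples. Return a point of $F$ that minimizes the largest discrepancy from these medians. (We make no claim of efficiency for this estimator.)

Put $t=2(10e^\alpha)^{1/\gamma}$. A median errs by more than $t\sigma$ only if at least $m/2$ samples do. By Chebyshev's inequality and a union bound, the probability that any median errs this much is at most $5^n(2/t)^m\le\delta/2$. Otherwise, the output is within $2t\sigma$ of the projection of $\mu$ along every net direction, and hence within $4t\sigma$ in norm. The squared error is then at most $sT/k+16t^2\sigma^2$, and $\sigma^2=o(T/n)$. ◀

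## 5 Minimax Rate Lower Bound

The affine hull also governs the lower bounds. Let $R=\mathrm{dist}(\mu,\mathrm{aff}(x_1,\dots,x_n))$. Call the images of $D$ under isometries of $\mathbb R^d$ its *copies*. The next lemma is an invariance argument of the Hunt–Stein type.

▶ **Lemma 8.** *For every $D$, every estimator and every $\epsilon\ge0$,*
$$\sup_{D'\text{ a copy of }D}\mathbb P_{D'}\big(\|\hat\mu-\mu(D')\|>\epsilon\big)\ge\tfrac12\,\mathbb P_D(R>\epsilon).$$

**Proof.** Assume $\mu=0$. Let $O$ be a uniformly random orthogonal matrix, and put $y_i=Ox_i$. Let $h$ be the point of $\mathrm{aff}(y_1,\dots,y_n)$ nearest the origin. Then $\|h\|=R$ and $\langle y_i,h\rangle=\|h\|^2$, so $y_i'=y_i-2h$ is the reflection of $y_i$ in $h^\perp$. Thus $y_i'=OO_xx_i$ for an orthogonal matrix $O_x$ that depends only on $x_1,\dots,x_n$. It follows that the tuples $y'$ and $y$ have the same law.

Let $t$ be independent and uniform on a ball of radius $\ell$, and put $t'=t+2h$. By dominated convergence, the total variation distance between the laws of $(t',y')$ and $(t,y)$ tends to zero as $\ell\to\infty$.

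Run the estimator on the points $t+y_i=t'+y_i'$. They form a sample from a random copy of $D$ with mean $t$. If $R>\epsilon$, then $\|t-t'\|>2\epsilon$, so the output is more than $\epsilon$ away from $t$ or from $t'$. The probabilities of these two events differ by $o(1)$. The first therefore has probability at least $\frac12\mathbb P(R>\epsilon)-o(1)$. ◀

**Proof of Theorem 2.** We construct a distribution on which the optimal weights incur nearly the largest possible bias. Let $\rho\sim\pi$, let $u=(H+v)/(v+\rho^2/n)$, and put $B=v\,\mathrm{Var}(u)$. By Lemma 5 and the definition of $u$,
$$\mathbb E[u^2\rho^2]/n=H-B,\qquad v(u-1)=H-u\rho^2/n.\tag{9}$$
Define $g=v(u-1)/\sqrt{B+\gamma H}$. Then $\mathbb Eg=0$ and $\mathbb Eg^2\le v$. We also have $g^2\le\gamma\rho^2$:

- If $u\ge1$, then (9) gives $0\le v(u-1)\le H$. So $g^2\le H/\gamma\le\gamma\rho^2$.
- If $u<1$, then (9) gives $0<v(1-u)\le\min(v,\rho^2/n)$. So $g^2\le v\rho^2/(\gamma nH)\le\gamma\rho^2$.

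Let $e_0,\dots,e_{d-1}$ be the standard basis, and let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_{d-1}\}$, independently of $\rho$. Set
$$X=ge_0+\sqrt{\rho^2-g^2}\;\xi .$$
This vector has mean zero and norm $\rho$. Its covariance is diagonal, with entries at most $v$ once $d-1\ge T/v$. So its law and all copies of that law belong to $\mathcal P_d(\pi,v)$.

With probability at least $1-n^2/(d-1)$, the vectors $\xi_1,\dots,\xi_n$ are orthogonal. On this event, put $t=\sqrt{B+\gamma H}/H$ and
$$\theta=te_0+\sum_{i=1}^n\frac{1-tg_i}{\sqrt{\rho_i^2-g_i^2}}\,\xi_i .$$
Then $\langle\theta,x_i\rangle=1$ for all $i$, which implies $R\ge1/\|\theta\|$. By (9), $1-tg_i=u_i\rho_i^2/(nH)$. Consequently
$$H\|\theta\|^2\le\frac BH+\gamma+\frac1{1-\gamma}\sum_iY_i,\qquad\text{where }Y_i=\frac{u_i^2\rho_i^2}{n^2H}.$$
By (9), $\mathbb E\sum_iY_i=1-B/H$. Also
$$0\le Y_i\le\frac{(H+v)^2}{4nvH}\le\max\Big\{\frac H{nv},\frac v{nH}\Big\}\le\gamma^2,$$
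so $\mathrm{Var}(\sum_iY_i)\le\gamma^2$. By Chebyshev's inequality, $\sum_iY_i\le1-B/H+3\gamma$ with probability at least $\frac89$. For large $d$, it follows that with probability at least $\frac45$,
$$R^2\ge\frac{1-\gamma}{1+4\gamma}H>(1-5\gamma)H.$$
Lemma 8 completes the proof. ◀

**Proof of Corollary 3.** Since $KT/n^2\le H\le T/n$, we have $n\ge K$. For each $D$ in the class, $\max\{\sigma^2,KT/n^2\}\le v$. By the monotonicity in Lemma 5 and the assumption on $H$, the maximum in Theorem 1 is at most $H$. For the lower bound, $K\le nH/v\le T/v\le n^2/K$ and $K\ge\gamma^{-2}$, so Theorem 2 applies. ◀

The next result matches Proposition 7 as $\gamma\to0$.

▶ **Proposition 9.** *Let $\delta\le\frac13$, $d>3n^2$ and $\epsilon^2<(3\delta)^{-1/n}T/n$. No estimator has error at most $\epsilon$ with probability $1-\delta$ on all distributions with covariance $(T/d)I_d$.*

**Proof.** Put $p=(3\delta)^{1/n}$. Let $X=0$ with probability $1-p$. Otherwise, let $X$ be $\sqrt{T/p}$ times a uniformly random signed basis vector. With probability at least $p^n(1-n^2/d)>2\delta$, the samples are all nonzero and mutually orthogonal, in which case $R^2=T/(pn)$. Apply Lemma 8. ◀

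Finally, whenever the attainable error is much larger than $\sigma$, a single estimator is asymptotically optimal for each individual distribution.

▶ **Corollary 10.** *Let $\delta\le e^{-2}$, $\gamma\in(0,1]$ and $m=\lceil\gamma n\rceil\ge C_1\log\frac1\delta$. There is an estimator using $n+m$ samples with the following property for every $D$ and $\epsilon$. Suppose some $n$-sample estimator, possibly designed for $D$, has error at most $\epsilon$ with probability $1-\delta$ on all copies of $D$. Then ours has squared error at most $\epsilon^2+2C_1\sigma^2/\gamma$ on $D$, with probability at least $1-3\delta$.*

**Proof.** Project the last $m$ samples onto the affine hull of the first $n$, and run Hopkins's estimator there. By Fact 1, the squared error is at most $R^2+2C_1\sigma^2/\gamma$ except with probability $\delta$. By Lemma 8, $\mathbb P(R>\epsilon)\le2\delta$. ◀

## 6 Analysis of the Choice of Scale

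**Proof of Proposition 6.** For $t\ge0$, let $p(t)=\mathbb Ew_t(X)$, and let $\hat p(t)$ be the corresponding sample average. Both functions are continuous and nondecreasing, with limit $1$. Put
$$q^-=\frac1{1+e^\gamma\phi},\qquad q=\frac1{1+\phi},\qquad q^+=\frac1{1+e^{-\gamma}\phi}.$$
The log-odds of $q^\pm$ differ from those of $q$ by $\gamma$. Over this range of log-odds, the Bernoulli variance is at least $e^{-\gamma}q(1-q)$. Taylor's theorem for the log-partition function therefore bounds the Bernoulli divergences:
$$D_{\rm KL}(q\,\|\,q^\pm)\ge\tfrac12\gamma^2e^{-\gamma}q(1-q)\ge\gamma^2\min(\phi,1/\phi)/9 .$$

We apply the Chernoff–Hoeffding bound for $[0,1]$-valued variables [7, Theorem 1] twice. Each application fails with at most half the stated probability.

- By Lemma 5, $p(nv)=v/(v+\min J_r)\ge q^+$. The bound gives $\hat p(nv)\ge q$, and so $\lambda\le nv$.
- If $p(0)<q^-$, choose $t$ with $p(t)=q^-$. The bound gives $\hat p(t)<q$, so $\lambda>t$ and $p(\lambda)\ge q^-$. If $p(0)\ge q^-$, this last inequality is automatic.

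Now $u\le1/p(\lambda)\le1+e^\gamma\phi$. Since $v+r^2/n=v/w_{nv}$ and $w_\lambda\le w_{nv}$,
$$J_r(u)+v=\frac v{p(\lambda)^2}\,\mathbb E\frac{w_\lambda^2}{w_{nv}}\le\frac v{p(\lambda)}\le v(1+e^\gamma\phi).\qquad◀$$

## 7 Proof of Theorem 4

We follow the reciprocal of the squared distance as the pairs are revealed one at a time. Define
$$\Pi_j=\inf\{\|\theta\|^2:\ \langle\theta,S_l\rangle=W_l\text{ for all }l\le j\},$$
with $\inf\emptyset=\infty$. This sequence is nondecreasing, and $\Pi_0=0$. When $\Pi_j$ is finite, let $\theta_j$ be the minimizer.

**Reduction.** The required coefficients exist whenever $\Pi_k\ge1/(s\tau)$. If $\Pi_k=\infty$, the linear system is inconsistent, so some $c$ has $\sum_lc_lS_l=0$ and $\sum_lc_lW_l=1$. Otherwise, the minimizer lies in the span of the $S_l$, say $\theta_k=\sum_lc_l'S_l$, and then $\Pi_k=\sum_lc_l'W_l$. The coefficients $c_l=c_l'/\Pi_k$ satisfy $\sum_lc_lW_l=1$ and $\|\sum_lc_lS_l\|^2=1/\Pi_k$.

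It therefore suffices to bound $\mathbb P(\mathcal E_k)$, where $\mathcal E_j=\{\Pi_j<1/(s\tau)\}$.

**One step.** Condition on the first $j-1$ pairs, and suppose $\mathcal E_{j-1}$ holds. Let
$$z=1-W_j+\langle\theta_{j-1},S_j\rangle .$$
Then $\mathbb Ez=0$. Since $\|\theta_{j-1}\|^2\le1/\tau$, the positive part of $z$ satisfies $2\,\mathbb Ez_+=\mathbb E|z|\le2\sqrt\eta$.

Any $\theta$ feasible at step $j$ is also feasible at step $j-1$. Hence $\theta-\theta_{j-1}$ is orthogonal to $\theta_{j-1}$, and $\langle\theta-\theta_{j-1},S_j\rangle=1-z$. For $z<1$, it follows that
$$\Pi_j-\Pi_{j-1}\ge(1-z)^2/\|S_j\|^2,$$
where both sides are infinite if $S_j=0$.

Let $f=\exp(-sk\tau(\Pi_j-\Pi_{j-1}))\in[0,1]$. For $z<1$, the inequality $e^{-x}\le1/(ex)$ gives $(1-z)^2f\le\|S_j\|^2/(esk\tau)$. Combining this with $1\le(1-z)^2+2z_+$ and $f\le1$, we get
$$f\le\frac{\|S_j\|^2}{esk\tau}+2z_+ .$$
This also holds for $z\ge1$, since $f\le1$. So the conditional expectation of $f$ is at most $\frac1{es}+2\sqrt\eta$.

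**Iteration.** Since $\mathcal E_j\subseteq\mathcal E_{j-1}$, induction on $j$ gives
$$\mathbb E\big[e^{-sk\tau\Pi_k}\mathbf 1_{\mathcal E_k}\big]\le\Big(\frac1{es}+2\sqrt\eta\Big)^k .$$
On $\mathcal E_k$, the exponential is at least $e^{-k}$. Therefore $\mathbb P(\mathcal E_k)\le(1/s+2e\sqrt\eta)^k$. ◀

## References

[1] M. Bădoiu, S. Har-Peled and P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

[2] A. Catão, L. Resende and P. Orenstein. Improved concentration for mean estimators via shrinkage. arXiv:2512.12750, 2025.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48(4):1148–1185, 2012.

[4] F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi. Learning entangled single-sample Gaussians. *SODA*, 2014.

[5] S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. arXiv:2312.02417, 2023.

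[6] L. Feng, B. Liu and Y. Ma. An inverse norm sign test of location parameter for high-dimensional data. *J. Bus. Econom. Statist.*, 2021.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[8] S. Gupta, S. B. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.

[9] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48(2):1193–1213, 2020.

[10] M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

[11] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.

[12] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*, 98:1–98:21, 2022.

[13] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47(2):783–794, 2019.

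[14] A. Nemirovski. Topics in non-parametric statistics. *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, Springer, 2000.

[15] B. Rubtsov. Finite-sample bounds for mean estimation with an estimated scale. arXiv:2612.09049, 2026.
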